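# From Row Samples to Column Synopses: Near-Tight Error Bounds for Unfiltered GROUP-BY Queries on a Fixed Number of Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform sample of $n$ out of $N$ rows determines the size of a GROUP-BY result only up to a worst-case Q-error of order $\sqrt{N/n}$. We determine, up to logarithmic factors, how much better single-attribute statistics can do on unfiltered single-table queries with a fixed number $k\ge2$ of attributes. Suppose that each column is summarized separately in $s$ bits, where $\log_2N\le s\le N$, using row identifiers and a shared random seed. With success probability $2/3$ per query, the optimal worst-case Q-error is

$$\widetilde\Theta\Big(\min\Big\{(N/s)^{\frac{k-1}{2k-1}},\ (N/\sqrt s)^{\frac{k-1}{2k}}\Big\}\Big).$$

For two attributes and $s\ge N^{2/5}$, this is the cube root of $N/s$, and it is attained by sampling rows and values together. The lower bound holds even if all exact marginals are supplied for free. For sufficiently wide tables, it also holds for synopses built jointly from all columns. Its main ingredient is an inequality that limits how much a short summary reveals about equalities between values.

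## I. Introduction

Query optimizers need the number of groups in queries such as `SELECT ... GROUP BY brand, type`. A sketch answers this question accurately if the attribute set is known in advance. However, a table with $C$ columns has $\binom Ck$ possible sets of $k$ attributes. Systems therefore rely on statistics whose size grows only linearly in $C$, such as row samples and per-column sketches.

**Background:** Charikar et al. [2] showed that a uniform row sample has worst-case error of order $\sqrt{N/n}$. Freitag and Neumann [3] correct the sample estimate with single-attribute sketches. Zhang, Yang, Wang and Sui [1] found that this correction leaves about 90% of the estimates unchanged on three of their four datasets. They also proved a lower bound of order $(N/n)^{1/4}$ for two attributes with known marginals, and asked whether single-attribute information can be used more effectively. A smaller lower bound does not provide a better estimator, so three questions remain:

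**Q1.** Can statistics collected one column at a time beat the square-root error in the worst case?

**Q2.** What is the best error that any such statistics can achieve? Is it the fourth root?

**Q3.** Does it help to build the statistics jointly from the whole table?

**Contributions and Findings:** We treat unfiltered single-table queries on a fixed number $k\ge2$ of attributes.

**(1) We give per-column synopses that improve polynomially on row sampling.** For two attributes, $O(N/\alpha^3)$ entries per column give Q-error $\alpha\le N^{1/4}$ on every table, with probability $2/3$. A row sample alone needs order $N/\alpha^2$ entries.

**(2) We prove that these synopses are optimal up to logarithmic factors.** The bound covers every per-column summary of at least $\log_2N$ bits and every estimator, including learned ones, even with free exact marginals. In particular, the fourth root is unattainable in this model.

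**(3) We extend the lower bound to arbitrary synopses of sufficiently wide tables.** Thus no better guarantee can hold for all widths at the same number of bits per column. The width required by our proof is very large.

**Organization:** Section II defines the model, reviews earlier bounds and states the main theorem. Sections III–V address Q1–Q3 in turn. Section VI discusses limitations and open problems, and Section VII concludes.

## II. From Row Samples to Synopses: Concepts and Bounds

### A. Problem Definition

A table has rows $1,\dots,N$, where $N\ge2$, and $C\ge k$ columns. After renaming, its values lie in $\{0,\dots,N\}$. A query selects $k$ columns. We write $D$ for their number of distinct combinations and $D_j$ for the number of distinct values in the $j$th of them.

**Definition 1 (Synopsis).** A *synopsis of size $s$* is a string of $Cs$ bits, computed from the table and a random seed before the query is known. It is *column-wise* if it consists of one $s$-bit string per column, each depending only on that column and the seed. The seed is not charged to the size.

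**Definition 2 (Q-error).** An estimator computes $\hat D$ from the query, the synopsis and the seed. It has *Q-error $\alpha$* if, for every table and every query, $D/\alpha\le\hat D\le\alpha D$ with probability at least $2/3$.

For example, a uniform sample of $n$ rows is a column-wise synopsis of size $O(n\log N)$, because the seed can select the rows. Throughout, $[k]=\{1,\dots,k\}$, implicit constants depend only on $k$, and a tilde hides powers of $\log N$. Entropy $\mathrm H$ and mutual information $\mathrm I$ are in bits, and $\mathrm{TV}$ is total variation distance.

### B. Taxonomy of Existing Guarantees

**Row sampling.** The GEE estimator matches the square-root lower bound for uniform samples [2]. The closest predecessors of our question are [1] and [3], which add marginal information to the sample.

**Value sampling.** Distinct sampling [4] selects values by hashing. Amossen, Campagna and Pagh [5] analyze independent value samples of two attributes for join-project queries, following the sketches and constant-factor lower bounds of Ganguly et al. [6]. In our setting, their analysis gives an accurate estimate from $n$ entries once $D$ exceeds a constant times $(N/n)(D_1+D_2)$. Below that threshold it leaves a range of ratio about $N/n$, which again gives a square-root Q-error. Chen and Yi [7] combine value and row sampling to estimate join sizes. Our first synopsis uses these known primitives. Its rates, estimator and worst-case analysis are our contribution.

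**General summaries.** Cormode, Dickens and Woodruff [8] prove space bounds exponential in $C$ for distinct counts on large column sets. Liberty et al. [9] show that row sampling is essentially optimal for itemset frequencies on wide tables. Andoni, Malkin and Nosatzki [10] study the communication needed to test independence of two separately held columns. These results do not determine the relation between size and Q-error for fixed $k$.

### C. Main Result

**Theorem 1.** *Fix $k\ge2$ and let $1\le\alpha\le N^{(k-1)/(2k)}$. Put*

$$d=\alpha^{2/(k-1)},\qquad m=N/d^k\ge1 .$$

*(a) For every $C$, there is a column-wise synopsis with Q-error $\alpha$ and size*

$$O\big(\min\{m\sqrt d,\ m^2\}\log N\big).$$

*(b) Every column-wise synopsis with Q-error $\alpha$ and size $s\ge\log_2N$ satisfies*

$$s=\Omega\big(\min\{m\sqrt d,\ m^2/\log N\}\big).\tag{1}$$

*(c) There is $C_0=C_0(N,k,\alpha)$ such that, if $C\ge C_0$, then (1) holds for every synopsis with Q-error $\alpha$ and size $s\ge\log_2N$, column-wise or not.*

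*Parts (b) and (c) remain true if the estimator is also given the exact frequency of every value in every column.*

The upper end of the range of $\alpha$ is achieved by storing only the $D_j$, since $D^{1/k}\le\max_jD_j\le D\le N$. Solving Theorem 1 for $\alpha$ therefore gives the formula in the abstract. Table I shows its two regimes.

**Table I. Optimal Q-error of column-wise synopses, up to logarithmic factors.**

| Attributes | Threshold for $s$ | Below the threshold | Above the threshold |
|---|---|---|---|
| $2$ | $N^{2/5}$ | $(N/\sqrt s)^{1/4}$ | $(N/s)^{1/3}$ |
| $3$ | $N^{2/7}$ | $(N/\sqrt s)^{1/3}$ | $(N/s)^{2/5}$ |
| fixed $k$ | $N^{2/(2k+1)}$ | $(N/\sqrt s)^{(k-1)/(2k)}$ | $(N/s)^{(k-1)/(2k-1)}$ |

## III. Can Single-Attribute Synopses Beat Row Sampling?

This section proves Theorem 1(a). Section III-A gives a common framework, and Sections III-B and III-C give one synopsis for each term of the minimum.

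### A. A Common Framework

Put $G=\alpha^2=d^{k-1}$ and $K=2^{2k+13}$. If $d$ is bounded by a constant, we can afford to store each column in full. Dividing $\alpha$ by a constant changes the size bound by a constant factor. It therefore suffices to achieve Q-error $2^{k+9}\alpha$ when $d\ge K^2$.

Each column stores its distinct count and a list. It discards the list if its length exceeds $12k$ times the bound on its expected length given below. This affects a given query with probability at most $1/12$, and we analyze the untruncated lists.

Number the queried columns $1,\dots,k$. For each nonempty $J\subseteq[k]$, the lists will give a statistic $Z_J\ge0$. These statistics will have two properties:

- **(P1)** $\mathbb E Z_J\le D$ for every $J$.
- **(P2)** If $D>d^k$, then some $J$ satisfies $Z_J\ge D/(2^{k+9}G)$ with probability at least $11/12$.

The estimate is

$$\hat D=\alpha\cdot\max\Big\{\max_jD_j,\ \max_JZ_J\Big\}.$$

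By (P1), Markov's inequality and a union bound, $\hat D\le12\cdot2^k\alpha D$ with probability at least $11/12$. If $D\le d^k$, then $\max_jD_j\ge D^{1/k}\ge D/G$, so $\hat D\ge D/\alpha$. Otherwise (P2) gives $\hat D\ge D/(2^{k+9}\alpha)$. The total failure probability is at most $1/4$.

### B. Sampling Rows and Values Together

The seed selects a set $S$ of rows, each independently with probability $1/G$. Independently for each column $j$, it selects a set $V_j$ of values, each independently with probability $p=K/\sqrt d$.

Column $j$ lists the identifier and value of every row of $S$ whose value lies in $V_j$. The expected length is $Np/G=Km\sqrt d$. To compute $Z_J$, join the lists of the columns in $J$ on the row identifier, count the distinct $J$-tuples, and divide by $p^{|J|}$.

The table has at most $D$ distinct $J$-tuples, and each survives with probability at most $p^{|J|}$. This proves (P1).

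The obstacle to (P2) is skew: most combinations may share a value that is not sampled. We show that some subset of the attributes avoids this problem. The proof uses the maximal-set argument familiar from spread set systems [11].

**Lemma 1.** *Let $\mathcal T$ be a set of $D>d^k$ tuples of length $k$, and put $\tau=D/G$. There are $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\ge D/2^k$ and a nonempty $J\subseteq[k]$ with $d^{|J|}\le\tau^2$ such that:*

*(i) for each nonempty $I\subseteq J$, at most $D/d^{|I|}$ members of $\mathcal T'$ share any one projection on $I$;*

*(ii) at most $G$ members of $\mathcal T'$ share any one projection on $J$.*

*Proof.* Call $B\subseteq[k]$ heavy for $c\in\mathcal T$ if at least $D/d^{|B|}$ members of $\mathcal T$ agree with $c$ on $B$. The empty set is heavy and $[k]$ is not. Assign to each $c$ an inclusion-maximal heavy set. Let $B$ be the set assigned most often, and let $\mathcal T'$ consist of the tuples assigned $B$.

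The members of $\mathcal T'$ have at most $d^{|B|}$ different projections on $B$. If $I$ is nonempty and disjoint from $B$, maximality shows that fewer than $D/d^{|B|+|I|}$ of them share a projection on $B\cup I$. Hence the bound in (i) holds for every such $I$.

Let $b=\lceil\log_d\tau\rceil$. Since $\tau>d$, we have $d^b<d\tau<\tau^2$. If $b\le k-|B|$, let $J$ be any $b$ elements outside $B$. Then (ii) follows from $D/d^b\le G$. Otherwise let $J=[k]\setminus B$. A tuple is then determined by its projections on $J$ and $B$, so (ii) follows from $d^{|B|}\le G$. ∎

*Proof of (P2).* Apply Lemma 1 to the combinations in the table, and choose one representative row for each member of $\mathcal T'$. For each projection $v$ of $\mathcal T'$ on $J$, let $w_v\le G$ be the number of representatives with that projection. The probability $\theta_v=1-(1-1/G)^{w_v}$ that $S$ contains one of them lies between $w_v/(2G)$ and $w_v/G$.

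Let $Y_v$ indicate that this happens and that $v_j\in V_j$ for all $j\in J$. Put $Y=\sum_vY_v$. Then $Z_J\ge Y/p^{|J|}$ and

$$\mu:=\mathbb EY\ge p^{|J|}\tau/2^{k+1}.$$

Suppose that $v\ne v'$ agree exactly on $I$. If $I$ is empty, then $Y_v$ and $Y_{v'}$ are independent. In general, $\mathbb E[Y_vY_{v'}]=\theta_v\theta_{v'}p^{2|J|-|I|}$. By (i), the sum of $\theta_{v'}$ over all $v'$ agreeing with $v$ on a nonempty $I$ is at most $\tau/d^{|I|}$. Therefore

$$\operatorname{Var}Y\le\mu+\mu\,p^{|J|}\tau\sum_{\emptyset\ne I\subsetneq J}(pd)^{-|I|}.$$

We have $pd\ge K$, and $p^{|J|}\tau\ge K$ because $d^{|J|}\le\tau^2$. Thus $\operatorname{Var}Y/\mu^2\le2^{2k+1}/K=2^{-12}$. By Chebyshev's inequality, $Z_J\ge\tau/2^{k+2}$ with probability at least $1-2^{-10}$. ∎

### C. What About Small Budgets?

When $m<\sqrt d$, it is cheaper to let a few common rows select the values. Call a value *small* if it occurs at most $2N/d$ times in its column. Keep the row sample $S$. Independently, make each row an *anchor* with probability $\rho=K/d^k$.

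For each anchor whose value is small, a column lists the anchor and all rows of $S$ that share this value. The expected length is at most $\rho N(1+2N/(dG))\le3Km^2$.

Fix $J$, and let $v$ range over the $J$-tuples that occur in the table and consist of small values. Let $w_v$ count the rows with projection $v$, and let $n_v$ count those in $S$. For an anchor with projection $v$, intersecting its lists gives $n_v$. We can therefore compute

$$Z_J=\frac1{\rho G}\sum_v\frac{\#\{\text{anchors with projection }v\}}{1+n_v}.$$

Since $n_v$ is binomial with parameters $w_v$ and $1/G$, we have $\mathbb E[1/(1+n_v)]\le G/(w_v+1)$. Each $v$ thus contributes at most $1$ to $\mathbb EZ_J$, which proves (P1).

*Proof of (P2).* Each column has fewer than $d/2$ values that are not small. Hence at most $(d/2)^k\le D/4$ combinations have no small value. It follows that some nonempty $J$ is the exact set of small coordinates for at least $D/2^{k+1}$ combinations. At most $\min\{w_v,G\}$ of these project to a given $v$, so

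$$\sum_v\min\{w_v,G\}\ge D/2^{k+1}.\tag{2}$$

Call $v$ good if $n_v\le48w_v/G$. By Markov's inequality, each $v$ fails to be good with probability at most $1/48$. By Markov's inequality again, good tuples carry at least half of the sum in (2) with probability at least $23/24$. A good tuple satisfies $w_v/(1+n_v)\ge\min\{w_v,G\}/49$. On that event,

$$\Psi:=\sum_v\frac{w_v}{1+n_v}\ge D/2^{k+8}.$$

Given such an $S$, the quantity $\rho GZ_J$ is a sum of independent $[0,1]$ variables with total mean $\rho\Psi\ge K/2^{k+8}\ge128$. By Chebyshev's inequality, it falls below half its mean with probability at most $1/32$. Since $1/24+1/32<1/12$, (P2) follows. ∎

Choosing the smaller of the two synopses proves Theorem 1(a).

## IV. Where Is the Limit of Single-Attribute Information?

This section proves Theorem 1(b). Section IV-A bounds what one summary reveals about equal values. Section IV-B constructs two distributions of tables with identical marginals and very different group counts. Section IV-C shows that short summaries cannot distinguish them.

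### A. A Collision Inequality

For a binary alphabet, the next statement corresponds to the level-2 inequality of Kahn, Kalai and Linial [12], which Gavinsky et al. [13] used for communication lower bounds. We need a large alphabet, and it is essential that the term $s^2$ carries no factor of the alphabet size.

**Lemma 2.** *Let $q\ge3$ and $s\ge1$. Let $x_1,\dots,x_L,y_1,\dots,y_M$ be independent and uniform on $[q]$, and let $W=W(x,y)$ take at most $2^s$ values. Let $h_{ut}$ be the total variation distance between the law of $W$ and its law given $x_u=y_t$. Then*

$$\sum_{u,t}h_{ut}^2\le\Gamma:=5000\big(s^2+sq\ln(qL)\big).$$

*Proof.* Put $\eta^2=\sum_{u,t}h_{ut}^2$ and $\ell=\ln(qL)$, and assume $\eta>0$. Call $u$ heavy if $\sum_th_{ut}^2>\eta^2/(q\ln q)$, and define heavy $t$ symmetrically. There are at most $q\ln q$ heavy indices of each kind.

*Step 1: heavy indices.* Let $\gamma_t(x,z)$ be the total variation distance between the law of $W$ given $x$ and its law given $x$ and $y_t=z$. By Pinsker's inequality and the independence of the $y_t$,

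$$\sum_{t,z}\mathbb E\,\gamma_t(x,z)^2\le q\sum_t\mathrm I(W;y_t\mid x)\le qs.$$

The event $x_u=y_t$ is independent of $x$, so $h_{ut}\le\mathbb E\,\gamma_t(x,x_u)$. Let $n_z$ count the heavy $u$ with $x_u=z$. For heavy $u$ we have $\mathbb E\,n_{x_u}\le1+\ln q\le2\ell$. Cauchy–Schwarz gives

$$h_{ut}^2\le2\ell\;\mathbb E\big[\gamma_t(x,x_u)^2/n_{x_u}\big].$$

Summed over heavy $u$, the expression in brackets is at most $\sum_z\gamma_t(x,z)^2$. Heavy $u$ therefore contribute at most $2sq\ell$ to $\eta^2$, and the same holds for heavy $t$. Let $g_{ut}=h_{ut}$ if neither index is heavy, and $g_{ut}=0$ otherwise. We have shown that

$$\eta^2\le4sq\ell+\sum_{u,t}g_{ut}^2.\tag{3}$$

*Step 2: the remaining weight is spread over the values.* Define

$$\Phi_z^2=\sum_{u,t}g_{ut}^2\,\mathbf 1[x_u=y_t=z],\qquad \Phi^2=\sum_z\Phi_z^2,\qquad\Phi_*=\max_z\Phi_z.$$

Then $\mathbb E\Phi\le\eta/\sqrt q$. To bound $\Phi_*$, we use the following standard fact. If each of $R_1,\dots,R_n$ is a sum of independent $[0,b]$ variables and has mean at most $\mu$, then

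$$\mathbb E\max_iR_i\le2\mu+b\ln n.\tag{4}$$

This follows from $\mathbb Ee^{R_i/b}\le e^{2\mu/b}$ and Jensen's inequality.

Let $a_{uz}=\sum_tg_{ut}^2\mathbf 1[y_t=z]$. Apply (4), first with $b=1$ and then with $b=\eta^2/(q\ln q)$, to obtain

$$\mathbb E\max_{u,z}a_{uz}\le\frac{2\eta^2}{q^2\ln q}+\ell,\qquad \mathbb E\max_z\sum_ua_{uz}\le\frac{3\eta^2}q.$$

Now condition on $y$ and apply (4) to $\Phi_z^2=\sum_ua_{uz}\mathbf 1[x_u=z]$. Averaging over $y$ gives

$$\mathbb E\Phi_*^2\le\frac2q\cdot\frac{3\eta^2}q+\ln q\,\Big(\frac{2\eta^2}{q^2\ln q}+\ell\Big)\le\frac{8\eta^2}{q^2}+\ell^2.$$

Hence $\mathbb E\Phi_*\le3\eta/q+\ell$.

*Step 3: symmetrization.* Choose sets $E_{ut}$ such that

$$h_{ut}=\Pr(W\in E_{ut}\mid x_u=y_t)-\Pr(W\in E_{ut}).$$

For each value $w$ of $W$, put $c^w_{ut}=g_{ut}\mathbf 1[w\in E_{ut}]$. Since $g_{ut}^2=g_{ut}h_{ut}$,

$$\sum_{u,t}g_{ut}^2=q\,\mathbb E\sum_{u,t}c^W_{ut}\Big(\mathbf 1[x_u=y_t]-\frac1q\Big).$$

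Let $(x',y')$ be an independent copy of $(x,y)$. The term in parentheses is the conditional mean, given $(x,y)$, of

$$\mathbf 1[x_u=y_t]-\mathbf 1[x'_u=y_t]-\mathbf 1[x_u=y'_t]+\mathbf 1[x'_u=y'_t].$$

Exchanging $x_u$ with $x_u'$, or $y_t$ with $y_t'$, negates this expression and preserves the joint law. Replace $W$ by a maximum over $w$, apply Jensen's inequality, and make these exchanges at random. The triangle inequality then gives

$$\sum_{u,t}g_{ut}^2\le4q\,\mathbb E\max_w|\varepsilon^{\top}B^w\varepsilon'|,\qquad B^w_{ut}=c^w_{ut}\mathbf 1[x_u=y_t],\tag{5}$$

where $\varepsilon,\varepsilon'$ are vectors of independent uniform signs.

*Step 4: bounding the maximum.* Fix $x$ and $y$. After grouping indices by their values, each $B=B^w$ is block diagonal, and block $z$ has Frobenius norm at most $\Phi_z$. Its singular values therefore satisfy $\sum_i\sigma_i^2\le\Phi^2$ and $\max_i\sigma_i\le\Phi_*$.

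We use the usual Gaussian comparison [14, Ch. 6]. Let $\xi$ be a standard Gaussian vector. Applying $\cosh a\le e^{a^2/2}$ twice shows that, for $|\lambda|\Phi_*\le1/2$,

$$\mathbb Ee^{\lambda\varepsilon^\top B\varepsilon'}\le\mathbb Ee^{\lambda\xi^\top B\varepsilon'}\le\mathbb Ee^{\lambda^2\|B^\top\xi\|_2^2/2}=\prod_i(1-\lambda^2\sigma_i^2)^{-1/2}\le e^{\lambda^2\Phi^2}.$$

There are at most $2^{s+1}$ choices of $w$ and an overall sign. The maximum vanishes if $\Phi=0$. Otherwise take $1/\lambda=\Phi/\sqrt s+2\Phi_*$ to get

$$\mathbb E_{\varepsilon,\varepsilon'}\max_w|\varepsilon^\top B^w\varepsilon'|\le2s/\lambda+\lambda\Phi^2\le3\sqrt s\,\Phi+4s\Phi_*.$$

Combining this with (3), (5) and Step 2 yields

$$\eta^2\le(12\sqrt{sq}+48s)\,\eta+20sq\ell.$$

Thus $\eta^2\le(12\sqrt{sq}+48s)^2+40sq\ell\le\Gamma$. ∎

### B. Two Distributions with Identical Marginals

We use $k$ columns and keep any others constant. If $m=O(\log N)$, then (1) follows from $s\ge\log_2N$. We may therefore assume that $m/\log N$ exceeds a large constant. Put

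$$q=\lceil2000d\rceil,\quad N_0=\lfloor N/5\rfloor,\quad r=\Big\lfloor\frac{N_0}{4kq^k}\Big\rfloor,\quad L=qr,\quad\beta=\frac1{2k}.$$

Then $r=\Theta(m)$, $r\ge3\ln(100kq)$ and $qL\le N$.

**Layouts.** In each column, each of the first $N_0$ rows is *blank*, *free*, or *bound* to a class in $[L]$. These states form the column's *layout*. Rows are generated independently, according to the following mutually exclusive cases.

1. With probability $\beta/r$, the row is *shared*, and every column binds it to a class in $[q]$. Under the *aligned* distribution, all columns use the same uniform class. Under the *independent* distribution, they use independent uniform classes.
2. For each $j$, with probability $\beta(1-1/r)$, column $j$ binds the row to a uniform class in $[L]\setminus[q]$, and the other columns are blank.
3. For each $j$, with probability $\beta$, the row is free in column $j$ and blank in the others.
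4. Otherwise, the row is blank in every column.

Under both distributions, a single column sees independent rows, each free with probability $\beta$ and bound to any given class with probability $\beta/L$. Its layout is thus symmetric in all $L$ classes, although only $q$ of them take part in shared rows.

**Values.** Each column independently draws uniform values $x_u\in[q]$ for its classes and $y_t\in[q]$ for its free rows. A row bound to $u$ receives $x_u$, a free row $t$ receives $y_t$, and a blank row receives $0$.

**Padding.** Let $f=\lfloor4N_0/(kq)\rfloor$. Reserve $qf$ further rows for each column, disjointly. The column uses these rows, by a fixed rule, to raise the frequency of each value in $[q]$ to exactly $f$. All remaining entries are $0$. If some frequency already exceeds $f$, we say that the column *overflows* and replace it by a fixed column with the required frequencies. All marginals are now constants, so revealing them gives no information.

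**Lemma 3.** *Under the aligned distribution, $D\le(k+2)q$ with probability at least $49/50$. Under the independent distribution, $D>\alpha^2(k+2)q$ with probability at least $47/50$.*

*Proof.* Fix a column and a value in $[q]$. By Chernoff's bound, more than $2r$ classes receive this value with probability at most $e^{-r/3}$. Otherwise, given $x$, its frequency before padding is binomial with mean at most $\mu=3\beta N_0/q$. Since $\mu\ge r$ and $f\ge2\mu$, this frequency exceeds $f$ with probability at most $e^{-r/3}$. Some column therefore overflows with probability at most $2kqe^{-r/3}\le1/50$.

Without overflow, an aligned table has at most $q$ combinations in shared rows. Every other row has at most one nonzero entry, which allows at most $kq+1$ further combinations. This proves the first claim.

For the second, consider the table before padding. The number of shared rows is binomial with mean at least $2q^k$. By Chebyshev's inequality, it is at least $q^k$ with probability at least $49/50$. Take the first $q^k$ shared rows. Any two of them agree in all columns with probability at most $(2/q)^k$. The expected number of agreeing ordered pairs, including the diagonal, is thus at most $2^{k+1}q^k$.

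With probability at least $49/50$, there are at most $100\cdot2^kq^k$ such pairs. In that case, and without overflow, Cauchy–Schwarz gives $D\ge q^k/(100\cdot2^k)$. This exceeds $\alpha^2(k+2)q$ because $2000^{k-1}>100\cdot2^k(k+2)$. ∎

Consequently, if $\hat D$ has Q-error $\alpha$, the probabilities of the event

$$\hat D>\alpha(k+2)q\tag{6}$$

under the two distributions differ by at least $1/3-4/50>1/4$.

### C. Why Can Short Summaries Not Separate Them?

**Lemma 4.** *For each $j$, let $W_j$ be a function of column $j$ with at most $2^s$ values, where $s\ge1$. The laws of $(W_1,\dots,W_k)$ under the two distributions are within total variation distance $4k^2\Gamma/(qr^2)$.*

*Proof.* We pass from one distribution to the other by changing the rule for one row $t$ at a time. Every intermediate distribution gives each single column the same layout law.

Fix $t$. The change matters only if row $t$ is shared, which has probability $\beta/r$. Condition on this event and on all layouts outside row $t$. For $u\in[L]$, let $P_{j,u}$ be the law of $W_j$ when column $j$ binds row $t$ to $u$. Let $P_j^\circ$ be its law when the row is free instead. Write $\mathbb E_u$ for the average over $u\in[q]$, and set

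$$\bar P_j=\mathbb E_uP_{j,u},\qquad\Delta_{j,u}=P_{j,u}-\bar P_j,\qquad h^j_{ut}=\mathrm{TV}(P_{j,u},P_j^\circ).$$

The columns draw their values independently. The two laws to be compared are therefore $\mathbb E_u\bigotimes_jP_{j,u}$ and $\bigotimes_j\bar P_j$. By telescoping, their difference is

$$\sum_l\mathbb E_u\Big[\bigotimes_{j<l}P_{j,u}\otimes\Delta_{l,u}\otimes\bigotimes_{j>l}\bar P_j\Big].$$

If the factors $P_{j,u}$ in the $l$th term are replaced by $\bar P_j$, that term becomes zero, because $\mathbb E_u\Delta_{l,u}=0$. Hence the $\ell_1$ norm of the difference is at most

$$\sum_{j<l}\mathbb E_u\big[\|\Delta_{j,u}\|_1\|\Delta_{l,u}\|_1\big]\le\frac k2\sum_j\mathbb E_u\|\Delta_{j,u}\|_1^2\le8k\sum_j\mathbb E_u(h^j_{ut})^2.$$

The last step uses $\|\Delta_{j,u}\|_1\le2h^j_{ut}+2\mathbb E_{u'}h^j_{u't}$. Averaging over layouts and summing over $t$ bounds the required total variation distance by

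$$\frac{4k\beta}r\sum_j\sum_t\mathbb E\,\mathbb E_u(h^j_{ut})^2.$$

The quantity $h^j_{ut}$ depends only on the layout of column $j$ outside row $t$. By the symmetry of the classes, $\mathbb E(h^j_{ut})^2$ is the same for all $u\in[L]$. Moreover, under the single-column layout law, row $t$ is free with probability $\beta$, independently of the other rows. The bound therefore equals

$$\frac{4k}{rL}\sum_j\mathbb E\sum_{t\text{ free in }j}\ \sum_{u\in[L]}(h^j_{ut})^2.$$

For a fixed layout, binding a free row $t$ to $u$ has the same effect as conditioning on $y_t=x_u$. Lemma 2 bounds the inner double sum by $\Gamma$, and $rL=qr^2$. ∎

*Proof of Theorem 1(b).* Apply Lemma 4 for each seed and average. If a test based on the summaries has acceptance probabilities differing by at least $1/5$ under the two distributions, then

$$s^2+sq\ln N=\Omega(qr^2).\tag{7}$$

The test (6) has this property. Since $q=\Theta(d)$ and $r=\Theta(m)$, (7) implies (1). ∎

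In particular, for two attributes and $n\ge N^{2/5}$, a sample of $n$ rows with exact marginals has Q-error $\Omega((N/(n\log N))^{1/3})$. This raises the exponent $1/4$ of [1, Theorem 1]. We do not claim that such a sample attains the cube root, since our synopsis samples differently.

## V. Can Jointly Built Synopses Do Better?

For $C=k$, a joint synopsis can simply store the answer. This section shows that its advantage disappears on sufficiently wide tables. We use the conditioning argument known as correlation rounding [15] and the following result of Li and El Gamal.

**Lemma 5** ([16, Theorem 1 and Eq. (2)]). *Given a joint law of $(Y,U,V)$ with $\iota=\mathrm I(Y;U\mid V)<\infty$, one can represent $U$ as a function of $(Y,V,R)$, where $R$ is independent of $(Y,V)$ and*

$$\mathrm H(U\mid V,R)\le\iota+\log_2(\iota+1)+4.$$

*Proof of Theorem 1(c).* Fix $N,k,\alpha$. Only finitely many integers $s$ violate (1), so it suffices to prove (1) for any $s$ that works for arbitrarily large $C$. All $o(1)$ terms below refer to $C\to\infty$. We keep the assumption on $m$ and the distributions of Section IV-B.

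Let $\nu_j$ be the law of column $j$, which is the same under both distributions. Let $\mathcal X$ be the finite union of the supports of the $\nu_j$. Put $n=\lfloor C/k\rfloor$ and form a table of independent columns $X_{j,i}\sim\nu_j$, for $j\in[k]$ and $i\in[n]$. Keep any leftover columns constant. The marginals of this table are again constants.

*Step 1: making random columns nearly independent.* A *probe* is a tuple $Z=(Z_1,\dots,Z_k)$, where $Z_j=(U_j,Y_j)$, the $U_j$ are fresh independent uniform indices in $[n]$, and $Y_j=X_{j,U_j}$. Take probes $Z,Z^1,Z^2,\dots$. Let $V_t$ consist of the seed, the synopsis and $Z^1,\dots,Z^t$.

The function $\phi(t)=\sum_j\mathrm H(Y_j\mid U_j,V_t)$ is nonincreasing and lies in $[0,k\log_2|\mathcal X|]$. Hence some $t\le\sqrt n$ has $\phi(t)-\phi(t+1)=o(1)$. Put $V=V_t$. Then

$$\sum_j\mathrm I(Z_j;Z_{<j}\mid V)=\sum_j\mathrm I(Z_j;Z^{t+1}_{<j}\mid V)\le\phi(t)-\phi(t+1)=o(1).$$

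By Pinsker's inequality, the law of $Z$ given $V$ is, on average, within distance $o(1)$ of the product of the laws of the $Z_j$ given $V$.

The law of $Y_j$ given $V$ is the conditional mean of the empirical distribution of $X_{j,1},\dots,X_{j,n}$. By the law of large numbers, it is on average within distance $o(1)$ of $\nu_j$. Finally, independence of the columns gives

$$\mathrm I(Y_j;U_j,V)=\frac1n\sum_i\mathrm I(X_{j,i};V)\le\frac{Cs+tk\log_2|\mathcal X|}n=ks+o(1).\tag{8}$$

*Step 2: a column-wise procedure.* Use a fresh draw of $V$ as a shared seed. Given an input column $y_j$, draw $U_j$ from its conditional law given $V$ and $Y_j=y_j$, independently for each $j$. If that law is undefined, choose any index. Answer the query $(U_1,\dots,U_k)$ using the synopsis contained in $V$.

Let $\mathbb P$ be the law of $(V,U,Y)$ in Step 1. Let $\mathbb Q$ be its law in this procedure when the inputs $Y_j\sim\nu_j$ are independent. The two approximations in Step 1 give $\mathrm{TV}(\mathbb P,\mathbb Q)=o(1)$.

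Under both laws, $Y$ has the distribution $\prod_j\nu_j$, which has finite support and does not depend on $C$. The conditional laws given $Y=y$ are therefore within distance $o(1)$ for every $y$ in that support. Under $\mathbb P$, given $Y=y$, the answer is within a factor $\alpha$ of the group count of $y$ with probability at least $2/3$. The procedure thus succeeds with probability at least $2/3-o(1)$ on every such $y$. This includes every table produced by either distribution of Section IV-B.

*Step 3: compressing the indices.* If two joint laws are within distance $\delta$, their conditional laws of $Y_j$ given $(U_j,V)$ are within distance $2\delta$ on average. Entropy is bounded and uniformly continuous on the distributions over $\mathcal X$. Hence (8) gives $\mathrm I_{\mathbb Q}(Y_j;U_j\mid V)\le ks+o(1)$.

Apply Lemma 5 for each $j$ under $\mathbb Q$, and add the resulting variables $R_j$, drawn independently, to the seed. A Huffman code then describes $U_j$ in $O(s)$ expected bits whenever input $j$ has law $\nu_j$. Discard any description longer than $100k$ times this bound. Under either distribution, some description is discarded with probability at most $1/100$.

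We now have column-wise summaries of $O(s)$ bits. For them, the two probabilities of (6) differ by at least $1/4-2/100-o(1)$, which exceeds $1/5$ for large $C$. Thus (7), and hence (1), holds. ∎

## VI. Discussion

**Main Findings.** For unfiltered queries and fixed $k$, the three questions have the following answers.

- **On Q1:** Column-wise statistics reduce the error exponent from $1/2$ to $(k-1)/(2k-1)$. The distinct counts settle all queries with $D\le d^k$. The remaining queries have enough groups to survive an additional round of value sampling.
- **On Q2:** The two synopses of Section III are optimal up to logarithmic factors. Their two regimes correspond to the two terms of Lemma 2.
- **On Q3:** On sufficiently wide tables, joint construction saves at most logarithmic factors.

The exclusion of filters is necessary, by a standard encoding argument. Split the rows into blocks of $\lfloor\alpha^2\rfloor+1$ rows, and let one column identify the block. In each block, make a second column either constant or all-distinct, according to a random bit. Filtering to a block and grouping by this column and $k-1$ constant columns recovers the bit with probability $2/3$. For $\alpha^2\le N/2$, Fano's inequality then forces $\Omega(N/\alpha^2)$ bits for that column.

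**Research Opportunities.**

- **Moderate widths.** The width $C_0$ obtained from our proof is at least exponential in $N$. We leave open whether joint synopses can do polynomially better at every width polynomial in $N$.
- **Logarithms and constants.** The size bounds differ by a factor $O(\log N)$ for large budgets and by $O(\log^2N)$ in general. The constants are exponential in $k$ and were not optimized. We have not evaluated the synopses experimentally.

## VII. Conclusion

We have determined, up to logarithmic factors, the worst-case accuracy of per-column statistics for unfiltered GROUP-BY queries on a fixed number of attributes. For two attributes and $s\ge N^{2/5}$ bits per column, the optimal Q-error is $\widetilde\Theta((N/s)^{1/3})$. Sampling rows and values together attains this error, and neither exact marginals nor a more expressive estimator can improve its exponent.
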